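\documentclass[a4paper,twoside,11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Inf}{\textnormal{Inf}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\CD}{\textnormal{CD}}
\newcommand{\id}{\textnormal{id}}

\title{A short proof of the Eldan--Gross inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Eldan and Gross showed that every nonconstant $f:\{-1,1\}^n\to\{-1,1\}$ satisfies
$$
\E|\nabla f|\ge C\,\Var(f)\sqrt{\log\left(1+\frac{e}{\sum_{j=1}^n\Inf_j(f)^2}\right)}
$$
with a universal $C>0$. In this note we obtain the inequality by integrating the Dirichlet energy of $f$ along the heat flow. The inputs are the inequalities of Minkowski and Bessel and Bonami's $(2,4)$ lemma. Neither Bobkov's nor Talagrand's isoperimetric inequality is used, and the latter comes out as a corollary. The argument covers the biased hypercube, as well as products of a diffusion probability space with Bakry--\'Emery curvature at least $K>0$. The constants are explicit and depend only on the bias and on $K$, respectively.
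\end{abstract}

\bigskip

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} 60E15; 47D07; 68R05.

\noindent {\em Key words.} Boolean functions. Influences. Heat semigroup. Curvature-dimension condition.}

\section{Introduction}

For $f:\{-1,1\}^n\to\R$ and $1\le j\le n$, set
$$
\partial_jf(x):=\frac{f(x^{j\to1})-f(x^{j\to-1})}{2},\qquad
|\nabla f|:=\Big(\sum_{j=1}^n|\partial_jf|^2\Big)^{1/2},
$$
where $x^{j\to\pm1}$ is the point $x$ with its $j$-th coordinate set to $\pm1$. If $f$ is Boolean, that is, $\{-1,1\}$-valued, then $|\nabla f(x)|^2$ is the \emph{sensitivity} of $f$ at $x$. Write $\E$ for the uniform average and $\E_j$ for the average over $x_j$ alone. The \emph{influences} of $f$ and the sum of their squares are
\begin{equation}\label{eq:inf}
\Inf_j(f):=\|f-\E_jf\|_1,\qquad W(f):=\sum_{j=1}^n\Inf_j(f)^2 .
\end{equation}
All functions $f$ in our theorems are nonconstant, so that $\Var(f)>0$ and $W(f)>0$.

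The following theorem answered a question of Talagrand \cite{tal97}.

\begin{theorem}[\cite{eg}]\label{thm:eg}
There is a universal $C>0$ such that, for every $n\ge1$ and every nonconstant $f:\{-1,1\}^n\to\{-1,1\}$,
\begin{equation}\label{ineq:eg}
\E|\nabla f|\ge C\,\Var(f)\sqrt{\log\left(1+\frac{e}{W(f)}\right)}.
\end{equation}
\end{theorem}

The original proof rests on pathwise stochastic analysis. Shorter ones were found by van Handel \cite{ramon}, Eldan--Kindler--Lifshitz--Minzer \cite{eklm} and Beltran--Ivanisvili--Madrid \cite{bim}. Ivanisvili and Zhang \cite{iz} extended \eqref{ineq:eg} to biased hypercubes and to positively curved spaces. For further extensions see Chang--Li \cite{cl}, Han--Li \cite{hl} and Chen--Chen--Zhang \cite{ccz}.

The semigroup proof, as given in \cite{iz} building on \cite{ramon}, bounds $\Var(f)-\Var(P_tf)$ by means of the gradient. It then bounds $\Var(P_tf)$ by a martingale decomposition and hypercontractivity, and optimizes in $t$. This leads to $\log(\Var(f)/W(f))$ in place of $\log(1/W(f))$. Functions of small variance therefore need a second theorem, namely Talagrand's isoperimetric inequality \cite{tal93}
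\begin{equation}\label{ineq:tal}
\E|\nabla f|\ge C\,\Var(f)\sqrt{\log\frac{e}{\Var(f)}}.
\end{equation}
The proofs in \cite{eklm,cl,ccz} also rely on \eqref{ineq:tal}, and \cite{eklm} uses in addition the noise sensitivity theorem of Keller and Kindler \cite{kk}.

The aim of this note is to show that the second theorem, the martingale and the optimization can all be dropped. We work with the energy $F(t)=\E[fLP_tf]$, where $P_t=e^{-tL}$ is the heat semigroup. With $b$ a multiple of $\E|\nabla f|$ and $T$ a constant, it satisfies
$$
\sqrt{W(f)}\le b,\qquad F(t)\le\frac{b}{\sqrt t},\qquad F(t+T)\le\sqrt{W(f)F(t)}.
$$
These come from Minkowski's inequality, Bessel's inequality and Bonami's lemma, respectively. The first one is what replaces \eqref{ineq:tal}: it trades half of the factor $\sqrt{W(f)}$ in the third one for $\sqrt b$. When $W(f)\le1$, log-convexity of $F$ then gives
$$
F(2t)\le \frac{b}{\sqrt t}\,W(f)^{t/(4T)},\qquad 0<t\le1,
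$$
and integrating in $t$ yields \eqref{ineq:eg}. Section~\ref{sect:cube} carries this out on the biased hypercube.

Each of the tools is known. Integrating the energy against a gradient bound and hypercontractivity is the method of Cordero-Erausquin and Ledoux \cite[Section 3]{cel}, which Bouyrie \cite{bouyrie} applied to sums of squared influences. The gradient bound was brought to this problem in \cite{ramon}. Log-convexity along the semigroup is used in \cite{cl}, and $[-1,1]$-valued functions are already allowed in \cite{cl,hl}. Minkowski's inequality in the above form appears in \cite[Lemmas 3.1 and 3.10]{eklm}, as the starting point of a random restriction argument. What we add is the way the three estimates are combined, in Lemma~\ref{lem:main}.

\medskip

The same three estimates hold in the continuous setting. Let $(E,\mu,\Gamma)$ be a \emph{full Markov triple} in the sense of \cite[Chapter 3]{bgl}, with $\mu$ a probability measure and with diffusion semigroup $P_t=e^{-tL}$. The \emph{curvature-dimension condition} $\CD(K,\infty)$ says that
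\begin{equation}\label{ineq:cd}
\Gamma(P_tg)\le e^{-2Kt}P_t\Gamma(g),\qquad t\ge0 .
\end{equation}
The Gauss space is an example with $K=1$. On $(E^n,\mu^{\otimes n})$ we keep the letters $P_t$, $L$ and $\Gamma=\sum_j\Gamma_j$ for the product objects, where $\Gamma_j$ acts on the $j$-th variable. Influences are again defined by \eqref{eq:inf}.

For $f$ in the domain $\mathcal D$ of the Dirichlet form we put $|\nabla f|:=\Gamma(f)^{1/2}$. Boolean functions are handled by approximation: for $f\notin\mathcal D$ we set
\begin{equation}\label{eq:relax}
\E|\nabla f|:=\inf\Big\{\liminf_{k\to\infty}\E|\nabla f_k|:\ f_k\in\mathcal D,\ f_k\to f\text{ in }L^1\Big\}.
\end{equation}
Since this is an infimum, a lower bound for it is valid for every particular choice of approximation. The next theorem is \cite[Theorem 2]{iz}, with explicit constants and for bounded functions.

\begin{theorem}\label{thm:general}
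Suppose that the full Markov triple $(E,\mu,\Gamma)$, with $\mu$ a probability measure, satisfies $\CD(K,\infty)$ for some $0<K<\infty$. Then for every $n\ge1$ and every measurable $f:E^n\to[-1,1]$ that is not a.e.\ constant,
\begin{equation}\label{ineq:eg ctns}
\E|\nabla f|\ge\frac{\sqrt K}{33}\,\Var(f)\sqrt{\log\left(1+\frac{e}{W(f)}\right)}
\end{equation}
and
\begin{equation}\label{ineq:tal ctns}
\E|\nabla f|\ge\frac{\sqrt K}{33}\,\Var(f)\sqrt{\log\frac{e}{\Var(f)}}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sect:ctns}. It quotes three textbook consequences of $\CD(K,\infty)$, and it deduces \eqref{ineq:tal ctns} from \eqref{ineq:eg ctns}, reversing the order in \cite{iz}.

\section{The hypercube case}\label{sect:cube}

Fix $p\in(0,1)$ and put $q:=1-p$. In this section expectations, norms, variances and the influences \eqref{eq:inf} refer to the measure $(p\delta_1+q\delta_{-1})^{\otimes n}$. We prove the following form of \cite[Theorem 3]{iz}. Theorem~\ref{thm:eg} is the case $p=1/2$, with $C=1/21$.

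\begin{theorem}\label{thm:biased}
For every $n\ge1$ and every nonconstant $f:\{-1,1\}^n\to[-1,1]$,
$$
\E|\nabla f|\ge C_p\,\Var(f)\sqrt{\log\left(1+\frac{e}{W(f)}\right)},
\qquad C_p:=\frac{1}{34\sqrt{pq\log\frac1{pq}}}.
$$
\end{theorem}

The core of the proof is a statement about functions of one real variable.

\begin{lemma}\label{lem:main}
Let $\sigma$ be a positive measure on $[1,\infty)$ of finite mass $V$, and let $F(t):=\int\lambda e^{-t\lambda}\,d\sigma(\lambda)$. Suppose that $W,b>0$ and $T\ge1$ satisfy, for all $t>0$,
$$
\textnormal{(A)}\ \ \sqrt W\le b,\qquad
\textnormal{(B)}\ \ F(t)\le\frac b{\sqrt t},\qquad
\textnormal{(C)}\ \ F(t+T)\le\sqrt{WF(t)}.
$$
Then $V\sqrt{\log(1+e/W)}\le12\sqrt T\,b$.
\end{lemma}

\begin{proof}
Let $w:=\min\{W,1\}$ and $0<t\le1$. By (C), (A) and (B),
$$
F(t+T)\le W^{1/4}\big(\sqrt W\,F(t)\big)^{1/2}\le W^{1/4}\frac b{\sqrt t}.
$$
Since also $F(t+T)\le F(t)\le b/\sqrt t$, we may replace $W^{1/4}$ by $w^{1/4}$ in the last bound. H\"older's inequality for the measure $\lambda\,d\sigma(\lambda)$ now gives
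$$
F(2t)\le F(t)^{1-t/T}F(t+T)^{t/T}\le w^{t/(4T)}\frac b{\sqrt t}.
$$
Put $\ell:=\log(1+e/W)$. Then $we^\ell\le1+e<4$, so $w^{t/(4T)}\le\sqrt2\,e^{-\ell t/(4T)}$. As $\lambda\ge1$ on the support of $\sigma$,
$$
\frac{1-e^{-2}}2\,V\le\int\frac{1-e^{-2\lambda}}2\,d\sigma(\lambda)=\int_0^1F(2t)\,dt
\le\sqrt2\,b\int_0^\infty e^{-\ell t/(4T)}\frac{dt}{\sqrt t}=b\sqrt{\frac{8\pi T}{\ell}}.
$$
Finally, $2\sqrt{8\pi}/(1-e^{-2})<12$.
\end{proof}

We apply the lemma to the heat semigroup
$$
P_t=e^{-tL}=\prod_{j=1}^n\big(e^{-t}\id+(1-e^{-t})\E_j\big),\qquad L:=\sum_{j=1}^n(\id-\E_j).
$$
The operators $\id-\E_j$ are commuting orthogonal projections, so the eigenvalues of $L$ on functions of mean zero lie in $\{1,\dots,n\}$. Hypercontractivity is needed for a single pair of exponents only. Its short proof by induction is recalled in Appendix~\ref{app:bonami}.

\begin{proposition}[Bonami's lemma]\label{prop:bonami}
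If $s=\log\frac1{pq}$, then $\|P_sg\|_2\le\|g\|_{4/3}$ for all $g:\{-1,1\}^n\to\R$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:biased}]
Let $\sigma$ be the spectral measure of $f-\E f$ for $L$. It has mass $\Var(f)$, and $F(t)=\E[fLP_tf]$. We check (A), (B) and (C) for
$$
W=W(f),\qquad b=2\sqrt{pq}\,\E|\nabla f|,\qquad T=2\log\frac1{pq}.
$$
This suffices because $24\sqrt2<34$. For any $g$ we have $g-\E_jg=(x_j-\E x_j)\partial_jg$, where $\partial_jg$ does not depend on $x_j$. Moreover $\E|x_j-\E x_j|=\Var(x_j)=4pq$. Hence
\begin{equation}\label{eq:formulas}
\Inf_j(f)=4pq\,\E|\partial_jf|,\qquad F(t)=4pq\,\E\sum_j\partial_jf\cdot\partial_jP_tf .
\end{equation}

\emph{Proof of} (A). By Minkowski's inequality, $\sqrt W\le4pq\,\E|\nabla f|\le b$.

\emph{Proof of} (B). Fix $x$. Then $P_tf(x)=\E f(y)$, where the $y_j$ are independent, and $y_j$ equals $x_j$ with probability $e^{-t}$ and is resampled otherwise. Conditioning on whether $y_j$ is resampled shows that $\Var(y_j)\ge4pq(1-e^{-t})$. Since $f(y)$ is affine in $y_j$ with slope $\partial_jf(y)$, the covariance of $f(y)$ and $y_j$ is $\Var(y_j)P_t\partial_jf(x)$. Bessel's inequality for the orthogonal variables $y_j-\E y_j$ thus reads
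$$
\sum_j\Var(y_j)\big(P_t\partial_jf(x)\big)^2\le\E f(y)^2\le1 .
$$
As $\partial_jP_tf=e^{-t}P_t\partial_jf$, we get $|\nabla P_tf|^2\le\frac1{4pq(e^{2t}-e^t)}\le\frac1{4pqt}$ everywhere. Now (B) follows from \eqref{eq:formulas} and the Cauchy--Schwarz inequality.

\emph{Proof of} (C). Put $g_j:=P_{t/2}(f-\E_jf)$, so that $\|g_j\|_1\le\Inf_j(f)$ and $\sum_j\|g_j\|_2^2=F(t)$. By Proposition~\ref{prop:bonami} and the inequalities of H\"older and Cauchy--Schwarz,
\[
F(t+T)=\sum_j\|P_{T/2}g_j\|_2^2\le\sum_j\|g_j\|_{4/3}^2\le\sum_j\|g_j\|_1\|g_j\|_2\le\sqrt{WF(t)}.\qedhere
\]
\end{proof}

\section{The continuous case}\label{sect:ctns}

We turn to Theorem~\ref{thm:general}. Dividing $L$ by $K$ turns $\CD(K,\infty)$ into $\CD(1,\infty)$ and divides $\E|\nabla f|$ by $\sqrt K$, so we may assume $K=1$. The curvature condition passes to products, and it has the following standard consequences.

\begin{proposition}\label{prop:cd}
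Under $\CD(1,\infty)$, the following hold on $E^n$ for every $n\ge1$.
\begin{enumerate}
\item Poincar\'e inequality \cite[Proposition 4.8.1]{bgl}: $\Var(g)\le\E\Gamma(g)$ for $g\in\mathcal D$.
\item Hypercontractivity \cite[Theorem 5.2.3 and Proposition 5.7.1]{bgl}: $\|P_1g\|_2\le\|g\|_{4/3}$ for $g\in L^{4/3}$.
\item Gradient bound \cite[Theorem 4.7.2]{bgl}: if $|g|\le1$ and $t>0$, then
\begin{equation}\label{ineq:grad}
|\nabla P_tg|\le(e^{2t}-1)^{-1/2}.
\end{equation}
\end{enumerate}
\end{proposition}

The last item takes the place of Bessel's inequality. It is immediate from \eqref{ineq:cd}, which gives
$$
1\ge P_t(g^2)-(P_tg)^2=2\int_0^tP_s\Gamma(P_{t-s}g)\,ds\ge(e^{2t}-1)\Gamma(P_tg).
$$

\begin{proof}[Proof of Theorem \ref{thm:general}]
It is enough to treat $f\in\mathcal D$. Indeed, truncating the functions $f_k$ of \eqref{eq:relax} to $[-1,1]$ does not increase $\Gamma(f_k)$, and after truncation $\Var(f_k)\to\Var(f)$ and $W(f_k)\to W(f)$.

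By the Poincar\'e inequality, the spectral measure $\sigma$ of $f-\E f$ for $L$ is carried by $[1,\infty)$. Its mass is $\Var(f)$, and $F(t)=\E\Gamma(f,P_tf)=\E\Gamma(P_{t/2}f)$. We check the hypotheses of Lemma~\ref{lem:main} for
$$
W=W(f),\qquad b=\frac\pi2\,\E|\nabla f|,\qquad T=3 .
$$

\emph{Proof of} (A). We use the duality argument of Ledoux \cite{ledoux} in one variable. Let $h$ be in the Dirichlet domain on $E$, and let $g:=\operatorname{sign}(h-\E h)$. By \eqref{ineq:grad},
$$
\|h-\E h\|_1=\E[h(g-\E g)]=\int_0^\infty\E\Gamma(h,P_tg)\,dt
\le\E|\nabla h|\int_0^\infty\frac{dt}{\sqrt{e^{2t}-1}}=\frac\pi2\,\E|\nabla h|.
$$
Applied to $f$ as a function of $x_j$, this gives $\Inf_j(f)\le\frac\pi2\E\,\Gamma_j(f)^{1/2}$. Minkowski's inequality then yields $\sqrt W\le b$.

\emph{Proof of} (B). By \eqref{ineq:grad}, $F(t)\le\E\big[|\nabla f|\,|\nabla P_tf|\big]\le\E|\nabla f|/\sqrt{2t}\le b/\sqrt t$.

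\emph{Proof of} (C). Put $g:=P_{t/2}f$ and $g_j:=g-\E_jg=P_{t/2}(f-\E_jf)$. Then $\|g_j\|_1\le\Inf_j(f)$, and the Poincar\'e inequality in each variable gives $\sum_j\|g_j\|_2^2\le\E\Gamma(g)=F(t)$. The function $P_{3/2}\E_jg$ does not depend on $x_j$. Also $\E\Gamma(P_{1/2}u)\le\|u\|_2^2$ for $u\in L^2$, because $\lambda e^{-\lambda}\le1$. Therefore
$$
F(t+3)=\sum_j\E\Gamma_j(P_{3/2}g_j)\le\sum_j\E\Gamma(P_{3/2}g_j)\le\sum_j\|P_1g_j\|_2^2
\le\sum_j\|g_j\|_1\|g_j\|_2\le\sqrt{WF(t)},
$$
where the last two steps are as on the hypercube.

Since $6\sqrt3\,\pi<33$, Lemma~\ref{lem:main} gives \eqref{ineq:eg ctns}. If $W\le\Var(f)$, then \eqref{ineq:eg ctns} implies \eqref{ineq:tal ctns}. Otherwise (A) and the inequality $v\log(e/v)\le1$ give
$$
\frac\pi2\,\E|\nabla f|\ge\sqrt W\ge\sqrt{\Var(f)}\ge\Var(f)\sqrt{\log\frac e{\Var(f)}},
$$
and \eqref{ineq:tal ctns} holds again.
\end{proof}

In the same way, Theorem~\ref{thm:biased} and (A) imply Talagrand's inequality \eqref{ineq:tal} on the hypercube, with a constant depending on $p$.

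\appendix

\section{Proof of Proposition \ref{prop:bonami}}\label{app:bonami}

This is the usual induction for Bonami's lemma \cite{bonami}; see \cite[Chapter 9]{odonnell}. Since $P_s$ is self-adjoint, it suffices to prove $\|P_sg\|_4\le\|g\|_2$, which is trivial for $n=0$.

Let $\rho:=e^{-s}=pq\le1/4$ and $\chi:=(x_n-\E x_n)/(2\sqrt{pq})$. Then $\E\chi=0$, $\E\chi^2=1$ and $|\chi|\le\rho^{-1/2}$. Write $g=u+\chi z$ with $u,z$ independent of $x_n$. We have $P_sg=U+\rho\chi Z$, where $U=P_su$ and $Z=P_sz$. Using $2|U||Z|^3\le U^2Z^2+Z^4$ and $\rho\le1/4$, we find
$$
\E_n(P_sg)^4\le U^4+6\rho^2U^2Z^2+4\rho^{5/2}|U||Z|^3+\rho^3Z^4\le(U^2+Z^2)^2 .
$$
The triangle inequality and the induction hypothesis now give
$$
\|P_sg\|_4^2\le\|U^2+Z^2\|_2\le\|U\|_4^2+\|Z\|_4^2\le\|u\|_2^2+\|z\|_2^2=\|g\|_2^2 .
$$

\section{More on the biased hypercube}

The two remarks below are not needed for the theorems above.

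\subsection*{The one-sided boundary}
For Boolean $f$, let $h_f:=\mathbf 1_{\{f=1\}}|\nabla f|^2$. Talagrand's question, as recalled in \cite{iz}, concerns $\E\sqrt{h_f}$ on the biased hypercube; for $p=1/2$ see \cite[Section 3.4]{eklm}. With $r:=\min\{p,q\}$, our proof gives, for all nonconstant Boolean $f$,
$$
\E\sqrt{h_f}\ge r\,C_p\,\Var(f)\sqrt{\log\left(1+\frac e{W(f)}\right)}.
$$
Indeed, an edge on which $\partial_jf\ne0$ has an endpoint in $\{f=1\}$, and this endpoint carries at least a fraction $r$ of the mass of the edge. Hence
$$
\E\big[|\partial_jf|\,\phi\big]\le r^{-1}\,\E\big[\mathbf 1_{\{f=1\}}|\partial_jf|\,\phi\big]
$$
for every $\phi\ge0$ that does not depend on $x_j$. Insert this in \eqref{eq:formulas} with $\phi=1$ and with $\phi=|\partial_jP_tf|$. The proofs of (A) and (B) then go through with $b=2r^{-1}\sqrt{pq}\,\E\sqrt{h_f}$, and (C) is unchanged.

\subsection*{The dependence on $p$}
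The constant $C_p$ in Theorem~\ref{thm:biased} is optimal up to a universal factor. By symmetry assume $p\le1/2$. Let $n=\lfloor1/p\rfloor$, and let $f$ equal $1$ at $(-1,\dots,-1)$ and $-1$ elsewhere. Then $1/4\le q^n\le e^{-1/2}$, and
$$
\Var(f)\ge\frac34,\qquad
\E|\nabla f|=q^n\sqrt n+npq^{n-1}\le\frac2{\sqrt p},\qquad
W(f)=n(4pq^n)^2\le16p .
$$
So no admissible constant exceeds $\frac83\big(p\log(1+\frac e{16p})\big)^{-1/2}$, which is at most a universal multiple of $C_p$.

\end{document}
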